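\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Exponential and Gamma laws for the death depth\\ of random ReLU networks with biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep networks are trained from a random initialization. A ReLU network that is too deep for its width is already constant at that moment, and gradient methods cannot repair it. A single input survives $L$ layers of width $n$ with probability $(1-2^{-n})^L$. Rister and Rubin argued that the whole network survives with asymptotically the same probability, whatever the input set, and derived this for finite data from an unproved hypothesis.

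We decide this question for Gaussian initializations, in any input dimension and with a relative error that is uniform in the depth. The prediction is true without biases, for bounded inputs, and for weights above the He scale. It is false in the remaining case, which includes He weights with random biases on $\R^d$. There the survival probability is $(1+o(1))(1+L2^{-n})(1-2^{-n})^L$, so the rescaled death depth has a Gamma law and its mean doubles. For bounded inputs and random biases, our result holds for arbitrary symmetric weight densities at or below the He scale.
\end{abstract}

\section{Introduction}

Deep Learning builds its models by composing many simple maps. In a fully connected ReLU network of width $n$, an input $x\in\R^d$ is transformed according to
\begin{equation}\label{eq:net}
h_0(x)=x,\qquad z_\ell(x)=W_\ell h_{\ell-1}(x)+b_\ell\in\R^n,\qquad h_\ell(x)=\bigl(z_\ell(x)\bigr)_+ ,
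\end{equation}
where $z_\pm=\max(\pm z,0)$ coordinatewise. Networks that are very deep and narrow are a basic tool of approximation theory \cite{HS,Yar}. Whether they can be trained depends first on their initialization. The usual schemes draw the weights independently from a symmetric law, and either draw the biases in the same way or set them to zero \cite{GB,He}.

\subsection{The problem of networks that are born dead}

\subsubsection{The known bounds.}
Let $D\subset\R^d$ be the set of inputs. If some layer outputs zero on all of $D$, the network is constant on $D$ and is said to be \emph{born dead}. Lu, Shin, Su and Karniadakis \cite{LSSK}, following \cite{LSK}, showed that gradient training leaves such a network constant. They and Rister and Rubin \cite{RR} estimated the probability of this event. For a symmetric initialization with $L$ layers,
\begin{equation}\label{eq:known}
(1-2^{-n})^L\ \le\ \P(\text{the network is alive})\ \le\ (1-2^{-n^2-n})^{L-1}.
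\end{equation}
The left side is the probability that one fixed input activates some neuron in every layer. These bounds place the critical depth between $2^n$ and $2^{n^2+n}$. For scalar inputs and zero biases, \cite{LSSK} also gives an upper bound of the same order as the lower one.

\subsubsection{Is the lower bound the truth?}
Rister and Rubin \cite{RR} argue that the survival probability approaches the lower bound in \eqref{eq:known} as width and depth grow, regardless of the input set, and their simulations support this. Their derivation passes to a finite data set. It also assumes that the normalized output variances, summed over all layers, are $o(2^n)$, and they leave this assumption unproved.

The difficulty is that a single surviving input keeps the network alive, and this input may depend on all the weights. Results on one input \cite{HN}, or on the angle between two inputs \cite{JN}, do not control such exceptional points.

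\subsection{Our approach: death as a hitting time.}
We regard depth as time and the images $K_\ell=h_\ell(D)$ as a Markov chain of sets. The \emph{death depth} is the hitting time
\[
T:=\inf\{\ell\ge1:\ K_\ell=\{0\}\}.
\]
For a system with a spectral gap, the time needed to hit a rare target is asymptotically exponential, as the perturbation theory of Keller and Liverani \cite{KL} shows. The prediction of \cite{RR} is a law of this kind. Since our chain lives on a space of sets, we do not use that theory. We work with an exact formula for the law of $T$ and a drift condition of Foster--Lyapunov type \cite{MT}. These show when the image collapses faster than it dies. They also reveal a regime in which it does not, and in which the exponential law fails.

\section{Main Results}

\subsection{Random ReLU networks and the distribution of their death depth.}

Throughout, $D$ has at least two points, norms are Euclidean, and
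\[
p:=2^{-n},\qquad s_L:=(1-p)^L .
\]

\paragraph{Standing assumptions.} Assumption (a) is always in force. The other two are imposed where stated.
\begin{description}
\item[(a) Symmetric initialization.] All weights and biases are independent and symmetric, and the neurons of a layer are identically distributed. The weights have densities. The biases either all have densities or all vanish.
\item[(b) Gaussian initialization.] The weights are $\mathcal N(0,\sigma^2)$ with $\sigma^2=2g/n$, for a fixed \emph{gain} $g>0$. The biases are $\mathcal N(0,\beta^2)$ with $\beta\ge0$.
\item[(c) Non-expanding weights and random biases.] The weights have variance at most $2/n$, and the biases have densities bounded by $1/\beta$, where $\beta>0$.
\end{description}
The He scale \cite{He} is $g=1$. Assumption (b) with $g\le1$ and $\beta>0$ implies (c). Using another scale for $W_1$ amounts to dilating $D$.

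Almost surely, $h_L$ is constant on $D$ if and only if $T\le L$. Indeed, if $K_{\ell-1}$ contains two given distinct points and $K_\ell$ is a single nonzero point, then some neuron takes the same positive value at both, which has probability zero.

\begin{theorem}\label{thm:main}
There are constants $c,C,n_0>0$, depending only on $g$ in \textup{(i)} and \textup{(iii)} and absolute in \textup{(ii)}, such that the following holds for all $n\ge n_0$, $d\ge1$ and $L\ge0$.
\begin{enumerate}
\item[\textup{(i)}] Assume \textup{(b)}, with $\beta=0$ or $g>1$. Then for every input set $D$,
\[
1\le\frac{\P(T>L)}{(1-2^{-n})^L}\le1+e^{-cn}.
\]
\item[\textup{(ii)}] Assume \textup{(c)}, and that $\|x\|\le r$ on $D$. Then
\[
1\le\frac{\P(T>L)}{(1-2^{-n})^L}\le1+Cn^2\,2^{-n}\log\bigl(2+r\sqrt d/\beta\bigr).
\]
\item[\textup{(iii)}] Assume \textup{(b)}, with $\beta>0$ and $g\le1$. Let $D$ be unbounded and contain a point of norm at most $\beta e^n$. Then
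\[
\left|\frac{\P(T>L)}{(1+L2^{-n})(1-2^{-n})^L}-1\right|\le\frac C{\sqrt n}.
\]
\end{enumerate}
\end{theorem}

For a fixed input set these three cases exhaust the Gaussian model.

\begin{corollary}\label{cor:law}
Assume \textup{(b)}. Fix $D$ and $g$, and let either $\beta=0$ for all $n$, or $\beta=\beta_n\ge1/n$ for all $n$. Put
\[
\theta:=\begin{cases}1&\text{if $\beta>0$, $g\le1$ and $D$ is unbounded,}\\0&\text{otherwise.}\end{cases}
\]
Then for every $\tau\ge0$,
\[
\lim_{n\to\infty}\P(T>\tau2^n)=(1+\theta\tau)e^{-\tau},\qquad\text{and}\qquad
\lim_{n\to\infty}2^{-n}\,\E T=1+\theta .
\]
\end{corollary}

Thus $2^{-n}T$ converges in law to a standard exponential variable when $\theta=0$, and to the sum of two independent ones when $\theta=1$.

We do not identify the limit for non-Gaussian weights outside case (ii), or for gains that decrease to $1$ with $n$. The exponential rate in $L$ can nevertheless be found for every symmetric initialization with random biases.

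\begin{proposition}\label{prop:general}
Assume only \textup{(a)}, with biases that have densities. For all $n$, $D$ and $L$,
\[
s_L\le\P(T>L)\le\Bigl(1+\frac{nL}{2^n-1}\Bigr)s_L .
\]
\end{proposition}

\paragraph{Strategy of proof.}
The excess of $\P(T>L)$ over $s_L$ comes entirely from layers in which some neuron takes both signs on $D$ (Lemma~\ref{lem:formula}). We bound the probability of this event, over all inputs at once, by comparison with an affine network with random masks. This gives (ii). For (i) we add a concave Lyapunov function, which decays at a rate exponentially larger than $p$.

The picture behind (iii) is as follows. Very large inputs do not feel the biases, while moderate inputs are held at the scale of the biases. The two groups never align. When the large inputs die, the moderate ones survive, and the image becomes bounded. A second exponential waiting time then begins. Section~\ref{sec:unbounded} gives the estimates that make this precise.

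\subsection{Application to standard initializations}

For finite data, Corollary~\ref{cor:law} gives the conclusion of \cite{RR} for every Gaussian gain, without their variance hypothesis. The initialization in their simulations, with He weights and no biases, falls under case (i), where the data set may be all of $\R^d$. Uniform weights and biases on $[-n^{-1/2},n^{-1/2}]$ fall under case (ii) when the data are bounded.

The model of \cite{RR} also allows $D=\R^n$ with all weights and biases i.i.d.\ $\mathcal N(0,2/n)$. This is case (iii), so their prediction does not extend to all input sets. For example, at depth $L=\lfloor2^n\log2\rfloor$ the lower bound in \eqref{eq:known} tends to $1/2$, whereas the survival probability tends to $(1+\log2)/2\approx0.85$.

\section{Splitting probabilities, masks and comparison lemmas.}

By continuity we may replace $D$ by a countable dense subset containing any prescribed point. All sets of inputs below are therefore taken to be countable.

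\subsection{An exact formula for the survival probability}

\begin{definition}
A neuron $(w,b)$ \emph{splits} a set $K$ if $h\mapsto\ip wh+b$ takes both a positive and a negative value on $K$. Let $y_\ell$ be the conditional probability, given the first $\ell$ layers, that a given neuron of layer $\ell+1$ splits $K_\ell$. Let
\[
q_\ell:=\E\bigl[1-(1-y_\ell)^n\bigr]\le n\,\E y_\ell
\]
be the probability that at least one neuron of that layer does so.
\end{definition}

For finite data, the recursion in the next proof appears in \cite{RR}.

\begin{lemma}\label{lem:formula}
If each neuron of a layer splits a fixed set $K\ne\{0\}$ with probability $y$, then the layer maps $K$ to $\{0\}$ with probability $p(1-y)^n$. Consequently,
\begin{equation}\label{eq:formula}
\frac{\P(T>L)}{s_L}=1+\frac p{1-p}\sum_{\ell=0}^{L-1}\frac{q_\ell}{s_\ell}.
\end{equation}
\end{lemma}

\begin{proof}
The events that a neuron is somewhere positive on $K$, and somewhere negative on $K$, are equally likely. Their union has probability one and their intersection has probability $y$. So the neuron is nowhere positive with probability $(1-y)/2$, which gives the first claim.

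On $\{T\le\ell\}$ the set $K_\ell$ is a single point and $y_\ell=0$. Hence
\[
\P(T>\ell+1)=\E\bigl[1-p(1-y_\ell)^n;\ T>\ell\bigr]=(1-p)\P(T>\ell)+pq_\ell .
\]
Divide by $s_{\ell+1}$ and sum.
\end{proof}

\subsection{Comparison with a masked affine network}

For a real function $f$, let $I(f)=1$ if $f$ is somewhere positive and $I(f)=0$ otherwise. A \emph{mask} is a matrix $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$ with i.i.d.\ Bernoulli$(1/2)$ entries, independent of everything else.

At a single input, sign symmetry allows one to replace activations by masks; see Hanin and Nica \cite{HN}. On a set of inputs we obtain an inequality. Its proof treats one coordinate at a time, like that of the contraction principle \cite{LT}.

\begin{lemma}\label{lem:compare}
Let $f_0,\dots,f_n$ be random functions on a countable set, $v\in\R^n$ a random vector, and $\cR$ a further random variable. Suppose that their joint law is unchanged when any one of $v_1,\dots,v_n,f_1,\dots,f_n$ changes sign. Then
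\[
\E\Bigl[I\Bigl(f_0+\sum_{i=1}^nv_i(f_i)_+\Bigr)\Bigm|\cR\Bigr]\le
\E\Bigl[I\Bigl(f_0+\sum_{i=1}^n\delta_iv_if_i\Bigr)\Bigm|\cR\Bigr].
\]
\end{lemma}

\begin{proof}
For any functions $F,f$ we have $F+f_+=\max(F+f,F)$ and $F-f_-=\min(F+f,F)$. The value of $I$ on a maximum is the maximum of its values, and its value on a minimum is at most the minimum of its values. Therefore
\[
I(F+f_+)+I(F-f_-)\le I(F+f)+I(F).
\]
Add the same inequality for $-f$. For independent uniform signs $\epsilon,\epsilon'$ and an independent Bernoulli$(1/2)$ variable $\delta$, the result reads
\[
\E\,I\bigl(F+\epsilon'(\epsilon f)_+\bigr)\le\E\,I(F+\delta\epsilon'\epsilon f).
\]
By hypothesis we may multiply all the $v_i$ and $f_i$, $i\ge1$, by independent uniform signs. Apply the last inequality for $i=1,\dots,n$ in turn, with $f=|v_i|f_i$, conditioning each time on everything except the two signs and the mask entry of index $i$.
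\end{proof}

We record two elementary bounds. For a unit vector $v$, the variable $X=2\|\Delta v\|^2-1$ is symmetric, lies in $[-1,1]$, and has $\E X^2=\sum v_i^4\ge1/n$. Since $\frac12(\sqrt{1+X}+\sqrt{1-X})\le1-X^2/8$, we get
\begin{equation}\label{eq:mask}
\sqrt2\,\E\|\Delta v\|\le e^{-1/(8n)}\|v\|\qquad(v\in\R^n).
\end{equation}
Also, for $n\ge8$,
\begin{equation}\label{eq:slow}
1/s_\ell\le e^{2p\ell}\le e^{\ell/(16n)}.
\end{equation}

\begin{lemma}\label{lem:split}
If the biases have densities, then $\E y_\ell\le s_\ell$. If moreover \textup{(c)} holds, $n\ge8$, and $\|x\|\le r$ on $D$, then
\[
\E y_\ell\le\frac{3r}{\beta}\sqrt{\frac dn}\;e^{-\ell/(16n)}\,s_\ell .
\]
\end{lemma}

\begin{proof}
Let $(v_\ell,B_\ell)$ be a neuron of layer $\ell+1$. With independent masks $\Delta_j$, define for $j=\ell,\dots,1$
\[
v_{j-1}=W_j^\top\Delta_jv_j,\qquad B_{j-1}=B_j+\ip{\Delta_jv_j}{b_j}.
\]
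Put $F_j(x)=\ip{v_j}{h_j(x)}+B_j$ for $0\le j\le\ell$ and $x\in D$.

The pair $(v_j,B_j)$ is independent of the first $j$ layers. Changing the sign of column $i$ of $W_{j+1}$ changes only the sign of coordinate $i$ of $v_j$, and leaves $B_j$ fixed. Changing the sign of neuron $i$ of layer $j$ changes only the sign of coordinate $i$ of $z_j$. So Lemma~\ref{lem:compare} gives $\E I(F_j)\le\E I(F_{j-1})$.

Each $F_j$ has a symmetric law and is almost surely nonzero at a given point. It therefore takes both signs with probability $2\E I(F_j)-1$. Hence
\[
\E y_\ell\le\P\bigl(x\mapsto\ip{v_0}x+B_0\text{ takes both signs on }D\bigr).
\]
The last event requires all $\ell$ masks to be nonzero, which has probability $s_\ell$.

For the second claim, the event also requires $|B_0|\le r\|v_0\|$. Since $B_\ell$ is independent of $(v_0,B_0-B_\ell)$, this has probability at most $2r\E\|v_0\|/\beta$. For $j\ge2$ we have $\E[\|v_{j-1}\|^2\mid v_j,\Delta_j]\le2\|\Delta_jv_j\|^2$, and for $j=1$ there is an extra factor $d/n$. Jensen's inequality and \eqref{eq:mask} give $\E\|v_0\|\le\sqrt{2d/n}\,e^{-\ell/(8n)}$. Now use \eqref{eq:slow}.
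\end{proof}

\section{The splitting probability of very deep Gaussian networks.}

In this section (b) holds and $n$ is large. Constants $c,C>0$ depend only on $g$ and may change from line to line.

If $\beta>0$, multiplying the inputs and all biases by $\sigma/\beta$ multiplies every $h_\ell$ by that factor. We may thus assume $\beta=a\sigma$ with $a\in\{0,1\}$. Each layer after the first then has the form
\[
h\longmapsto\sigma\bigl(G(h,a)\bigr)_+,
\]
where $G$ is an $n\times(n+1)$ standard Gaussian matrix. Two Gaussian estimates used below, Lemmas~\ref{lem:noise} and~\ref{lem:orthant}, are proved in the Appendix.

\subsection{A Lyapunov condition for zero biases or expanding weights}

\begin{proposition}\label{prop:gap}
Suppose $a=0$ or $g>1$. There is $c>0$ such that $\gamma:=e^{cn}p$ is at most $1/2$ and, for every $D$ and every $\ell\ge1$,
\[
\E y_\ell\le(1-\gamma)^{\ell-1}.
\]
\end{proposition}

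When $a=0$ the variables $y_\ell$ do not depend on the gain, by homogeneity. So we assume $g>1$ in both cases. Put $g_0=(1+g)/2$ and define $t>0$ by $1+t^2=g_0t^2$.

For $K\subset\R^n_+$ let
\[
K^\sharp=\{(h,a,\pm at):h\in K\}\subset\R^{n+2}.
\]
Let $U(K)$ be the probability that a standard Gaussian functional $(v,\zeta_1,\zeta_2)$ is somewhere positive on $K^\sharp$, that is,
\[
U(K)=\P\bigl(\exists h\in K:\ \ip vh+a(\zeta_1+t|\zeta_2|)>0\bigr).
\]
Set $Y(\{0\})=0$, and $Y(K)=2U(K)-1$ for $K\neq\{0\}$. In the latter case $Y(K)$ is the probability that the functional takes both signs on $K^\sharp$. Since $(h,a,0)$ is the midpoint of $(h,a,\pm at)$, the number $Y(K)$ is at least the probability that a neuron splits $K$.

Our Lyapunov function is $V(Y(K))$, where
\[
V(y)=1-(1-\sqrt y)^{1+1/n},\qquad0\le y\le1.
\]
The function $V$ is increasing and concave, is $2$-Lipschitz as a function of $\sqrt y$, and satisfies $y\le V(y)\le2\sqrt y$. For $0<y\le1-p$ we have $(1-\sqrt y)^{1/n}\ge1/4$, and differentiation gives
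\begin{equation}\label{eq:V}
V'(y)\ge\frac18,\qquad
-V''(y)\ge\frac1{16}\Bigl(\frac1{y^{3/2}}+\frac1{ny(1-\sqrt y)}\Bigr)\ge\frac1{16ny^{3/2}(1-y)} .
\end{equation}

\begin{lemma}[One-step drift]\label{lem:drift}
Let $K\subset\R^n_+$ with $K\ne\{0\}$, and let $K'$ be its image under one layer. Write $Y=Y(K)$ and $Y'=Y(K')$. If $Y\le1-p$, then
\[
\E V(Y')\le V(Y)-cn^{-5}\sqrt Y(1-Y).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a central direction.}
Let $A$ be the set of normalized nonzero vectors of $K^\sharp$, and let $u_0$ be the point of least norm in its closed convex hull. Every $x\in A$ has inner product at least
\[
1/r_n,\qquad r_n:=\sqrt{(n+1)(1+t^2)},
\]
with the unit vector $(1,\dots,1,0)/\sqrt{n+1}$. Thus $\|u_0\|\ge1/r_n$, and $u=u_0/\|u_0\|$ satisfies $\ip ux\ge1/r_n$ on $A$. By symmetry the last coordinate of $u$ vanishes, so we also view $u$ as a vector of $\R^{n+1}$.

For $\xi\in u^\perp\subset\R^{n+2}$ define
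\[
S(\xi)=\sup_{x\in A}\frac{\ip\xi x}{\ip ux}.
\]
This function is sublinear and $r_n$-Lipschitz, and it is nondecreasing in the absolute value of the last coordinate. It is nonnegative, because the inequality $\ip\xi x\le S(\xi)\ip ux$ extends from $A$ to $u_0$. The functional $Nu+\xi$ is somewhere positive on $K^\sharp$ exactly when $N>-S(\xi)$. Taking $N$ and $\xi$ standard Gaussian, we obtain
\[
Y=\E H(S(\xi)),\qquad H(s):=\P(|N|<s).
\]

\medskip\noindent
\emph{Step 2: comparison.}
Let $\cR=(|(Gu)_i|)_{i\le n}$, which is unchanged by sign changes of the rows of $G$. By Lemma~\ref{lem:compare},
\[
\E[U(K')\mid\cR]\le\P\bigl(\exists h\in K:\ \sigma\ip{G^\top\Delta v}{(h,a)}+a(\zeta_1+t|\zeta_2|)>0\bigm|\cR\bigr).
\]
Put $M=\sigma^2\|\Delta v\|^2$. The event $M=0$ contributes $pU(\{0\})$. On $\{M>0\}$ write
\[
\frac{G^\top\Delta v}{\|\Delta v\|}=Nu+\xi',\qquad N=\frac{\ip{Gu}{\Delta v}}{\|\Delta v\|}.
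\]
Here $\xi'$ is standard Gaussian in $u^\perp\subset\R^{n+1}$ and independent of $(Gu,\Delta,v)$.

By the reflection principle, $\zeta_1+t|\zeta_2|$ has the law of the maximum of a Brownian motion over $[1,1+t^2]$. It is therefore stochastically smaller than the maximum over $[0,1+t^2]$, which has the law of $t\sqrt{g_0}\,|\zeta|$ for an independent standard normal $\zeta$. Set
\[
\omega=\sqrt{g_0/M},\qquad S=S(\xi',\zeta),\qquad S_\omega=S(\xi',\omega\zeta).
\]
The contribution of $\{M>0\}$ is then at most $\P(M>0,\,N>-S_\omega\mid\cR)$. The variable $N$ is symmetric given $(\cR,M,\xi',\zeta)$, so
\[
\E[2U(K')-1\mid\cR]\le p\bigl(2U(\{0\})-1\bigr)+\P(M>0,\ |N|<S_\omega\mid\cR).
\]
Let $p'=\P(K'=\{0\}\mid\cR)$. Sign symmetry at one nonzero point of $K$ gives $p'\le p$, and Lemma~\ref{lem:formula} gives $\E(p-p')\le npY$. Since $Y'=2U(K')-1-(2U(\{0\})-1)\mathbf 1_{K'=\{0\}}$, and $S_\omega\le S$ when $M\ge g_0$, we arrive at
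\begin{equation}\label{eq:Z}
Z:=\E[Y'\mid\cR]\le(1-\varepsilon)\psi+\cE ,
\end{equation}
where
\begin{gather*}
\varepsilon=\P(M<g_0),\qquad\psi=\P(|N|<S\mid\cR,\ M\ge g_0),\\
\cE=p-p'+\P(0<M<g_0,\ |N|<S_\omega\mid\cR)\in[0,\varepsilon].
\end{gather*}

\medskip\noindent
\emph{Step 3: the error term.}
Let $k\sim\mathrm{Bin}(n,1/2)$ be the rank of $\Delta$. Since $g>g_0$, Chernoff bounds for the binomial and chi-square laws give
\[
\P(k\ge1,\ \sigma^2\chi^2_{k-1}<g_0)\le e^{-cn},\qquad\varepsilon\le e^{-cn}.
\]
For $\omega\ge1$ we have $(\xi',\omega\zeta)=\frac{\omega+1}2(\xi',\zeta)+\frac{\omega-1}2(-\xi',\zeta)$. Hence $S_\omega\le\omega\bar S$, where $\bar S=S(\xi',\zeta)+S(-\xi',\zeta)$.

Given $Gu$ and $\Delta\ne0$, write $\ip{Gu}{\Delta v}=\|\Delta Gu\|N'$. Then $N'$ is standard normal and $\|\Delta v\|^2=N'^2+\chi^2_{k-1}$, where $N'$, $\chi^2_{k-1}$ and $\bar S$ are independent. With $m=\min_i|(Gu)_i|$, the event in the definition of $\cE$ implies
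\[
\sigma^2\chi^2_{k-1}<g_0\qquad\text{and}\qquad|N'|<\frac{\sqrt{g_0}\,\bar S}{\sigma m}\le\frac{\sqrt n\,\bar S}m .
\]
As $H$ is increasing and concave with $H(0)=0$, we have $\E H(\lambda\bar S)\le2(1+\lambda)Y$ for $\lambda\ge0$. Thus
\[
\cE\le p-p'+2e^{-cn}(1+\sqrt n/m)Y.
\]
Since $\E m^{-1/2}\le Cn$, it follows that $\E\sqrt\cE\le e^{-cn}\sqrt Y$.

By \eqref{eq:Z}, $Z\le\psi+\cE$ and $Z\le\psi+\varepsilon(1-\psi)$. The last expression is at least $\varepsilon$, so
\[
\sqrt Z-\sqrt\psi\le\min\bigl\{\sqrt\cE,\ \sqrt\varepsilon\,(1-\psi)\bigr\}.
\]
Now $\E\psi=Y$ and $\min\{\sqrt Y,1-Y\}\le2\sqrt Y(1-Y)$. By Jensen's inequality,
\begin{equation}\label{eq:toPsi}
\E V(Y')\le\E V(Z)\le\E V(\psi)+e^{-cn}\sqrt Y(1-Y).
\end{equation}

\medskip\noindent
\emph{Step 4: the gain from concavity.}
If $Y=0$, then \eqref{eq:toPsi} proves the lemma. Assume $Y>0$ and let $R=\|Gu\|$, a function of $\cR$. Given $\Delta v\ne0$, the pair $(N,R)$ is distributed as the first coordinate and the norm of a standard Gaussian vector of $\R^n$, independently of $S$. Lemma~\ref{lem:noise} therefore applies to $\E[\psi\mid R]$, and Jensen's inequality yields
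\[
\E(Y-\psi)_+\ge\delta:=cn^{-2}Y(1-Y).
\]
The function $B(z)=V(Y)+V'(Y)(z-Y)-V(z)$ is nonnegative and convex, decreases on $[0,Y]$, and vanishes at $Y$. On $[Y-\delta,Y]$ we have $1-z\le2(1-Y)$. Using \eqref{eq:V},
\[
V(Y)-\E V(\psi)=\E B(\psi)\ge\E B(\min(\psi,Y))\ge B(Y-\delta)\ge\frac{\delta^2}{64nY^{3/2}(1-Y)} .
\]
The right side equals $cn^{-5}\sqrt Y(1-Y)$, which absorbs the error in \eqref{eq:toPsi}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $K\ne\{0\}$ be any subset of $\R^n_+$, and keep the notation $Y,Y'$. Since $1-Y'\ge1-U(K')$, Lemma~\ref{lem:orthant} gives
\[
\E(1-Y')\ge\P(\zeta_1+t|\zeta_2|\le0)\;\P\bigl(\ip v{(Gx)_+}\le0\ \ \forall x\in\R^{n+1}_+\bigr)\ge\kappa:=e^{cn}p .
\]
For large $n$ we have $\kappa\ge2p$. If $Y>1-\kappa/2$, then Jensen's inequality and \eqref{eq:V} give
\[
\E V(Y')\le V(1-\kappa)\le V(1-\kappa/2)-\kappa/16\le(1-\kappa/16)V(Y).
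\]
If $Y\le1-\kappa/2$, then Lemma~\ref{lem:drift} gives $\E V(Y')\le(1-cn^{-5}\kappa)V(Y)$.

In both cases $\E V(Y')\le(1-\gamma)V(Y)$, where $\gamma=e^{cn}p$ with a smaller $c$. Apply this along the chain to $Y_\ell=Y(K_\ell)\mathbf 1_{T>\ell}$, starting from $V(Y_1)\le1$. Since $y_\ell\le Y_\ell\le V(Y_\ell)$, the claim follows.
\end{proof}

Under the hypothesis of Proposition~\ref{prop:gap}, formula \eqref{eq:formula} now gives
\begin{equation}\label{eq:casei}
\frac{\P(T>L)}{s_L}\le1+\frac p{1-p}\Bigl(1+\frac n{\gamma-p}\Bigr)\le1+e^{-cn}.
\end{equation}

\subsection{Unbounded inputs and non-expanding weights}\label{sec:unbounded}

We now assume the hypotheses of Theorem~\ref{thm:main}(iii). After normalization, $a=1$ and $D$ contains a point $x_0$ with $\|x_0\|\le e^n$. We show that $q_\ell/s_\ell$ is close to $1$.

Let $\bar h_\ell$ be the network with the same weights and no biases, and let $\bar T$ be its death depth on $\R^d$. Let $\gamma$ be the constant of Proposition~\ref{prop:gap} for zero biases. By \eqref{eq:casei} and Lemma~\ref{lem:formula},
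\begin{equation}\label{eq:bar}
\P(\bar T>\ell)\le(1+e^{-cn})s_\ell\le2s_\ell,\qquad\P(\bar T=\ell)\le4ps_\ell .
\end{equation}
The ReLU is $1$-Lipschitz. So if the layers $i+1,\dots,j$ are applied to any point, once with their biases and once without, the two results differ by at most
\begin{equation}\label{eq:Lambda}
\sum_{k=i+1}^j\|b_k\|\prod_{l=k+1}^j\|W_l\|_F\ \le\ \Lambda_{i,j}:=\prod_{k=i+1}^j\bigl(1+\|b_k\|+\|W_k\|_F\mathbf 1_{k\ge2}\bigr),
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

\begin{lemma}[Splitting persists]\label{lem:lower}
For $\ell\ge16n^2$ we have $q_\ell\ge(1-Cn^{-1/2})s_\ell$.
\end{lemma}

\begin{proof}
Choose $x_k\in D$ with $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to x_\infty$. By \eqref{eq:Lambda} and the homogeneity of $\bar h_\ell$, we have $h_\ell(x_k)/\|x_k\|\to\bar h_\ell(x_\infty)$. The events $A_\ell=\{\bar h_\ell(x_\infty)\ne0\}$ decrease, and $\P(A_\ell)=s_\ell$. Put $X_\ell=\|h_\ell(x_0)\|^2$.

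On $A_\ell$, a neuron $(w,b)$ splits $K_\ell$ whenever its inner products with $(\bar h_\ell(x_\infty),0)$ and $(h_\ell(x_0),1)$ have opposite signs. This has probability $1/\pi$ times the angle between the two vectors. The angle is at least $(1+X_\ell)^{-1/2}$, because the first vector has last coordinate zero. Using $(1-y)^n\le1/(ny)$, we get
\begin{equation}\label{eq:qlow}
q_\ell\ge s_\ell-\frac\pi n\,\E\bigl[\sqrt{1+X_\ell};\,A_\ell\bigr].
\end{equation}

We have $X_j=M_j(1+X_{j-1})$, where $M_j$ is independent of the previous layers and has the law of $\sigma^2\|\Delta v\|^2$ for a standard Gaussian $v$. Since $g\le1$, we have $\E M_j\le1$, and \eqref{eq:mask} gives $\E\sqrt{M_j}\le e^{-1/(8n)}$. With $P_j=M_\ell M_{\ell-1}\cdots M_{\ell-j+1}$ and $P_0=1$,
\[
1+X_\ell=X_0P_\ell+\sum_{k\ge0}\Sigma_k,\qquad\Sigma_k:=\sum_{kn\le j<(k+1)n,\ j\le\ell}P_j .
\]
A nonempty block $\Sigma_k$ is $P_{kn}$ times an independent factor of mean at most $n$. Thus $\E\sqrt{\Sigma_k}\le\sqrt n\,e^{-k/8}$. This block is independent of the event $A_{(\ell-(k+1)n)_+}\supset A_\ell$, whose probability is at most $e^{(k+1)/16}s_\ell$ by \eqref{eq:slow}. Subadditivity of the square root gives, for $\ell\ge16n^2$,
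\[
\E\bigl[\sqrt{1+X_\ell};A_\ell\bigr]\le e^{n-\ell/(8n)}+s_\ell\sqrt n\sum_{k\ge0}e^{-k/8+(k+1)/16}\le C\sqrt n\,s_\ell .
\]
Insert this in \eqref{eq:qlow}.
\end{proof}

For the upper bound we control the radius $\rho_j=\sup_{h\in K_j}\|h\|$ at the moment when the bias-free network dies.

\begin{lemma}[The radius at time $\bar T$]\label{lem:radius}
For all $j\ge1$ and $x\ge0$,
\[
\P(\bar T=j,\ \rho_j>e^x)\le Cnp\,s_j\exp\Bigl(-\frac{\gamma x}{4\log n}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $m=\lfloor x/(2\log n)\rfloor$. If $m\le1$, the claim follows from \eqref{eq:bar}. Otherwise put $i=(j-m)_+$. Let $J_k$ be the image of the whole space under the layers $i+1,\dots,k$ without their biases. Then $J_k\supset\bar h_k(\R^d)$. If $J_j=\{0\}$, then $\rho_j\le\Lambda_{i,j}$ by \eqref{eq:Lambda}. So it suffices to bound the probabilities of
\[
E_1=\{\bar T=j,\ J_j\ne\{0\}\}\qquad\text{and}\qquad E_2=\{\bar T=j,\ \Lambda_{i,j}>e^x\}.
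\]

The event $E_1$ is empty if $i=0$. If $i>0$, let $y$ be the probability that a bias-free neuron splits $J_{j-1}$. It is independent of the first $i$ layers, and $\E y\le(1-\gamma)^{m-2}$ by Proposition~\ref{prop:gap}. Condition on the first $j-1$ layers, with $\bar T>j-1$. A layer that kills $J_{j-1}$ also kills $\bar h_{j-1}(\R^d)$. By Lemma~\ref{lem:formula}, the conditional probability of $E_1$ is thus at most $p-p(1-y)^n\le npy$. Since $\gamma\ge4p$,
\[
\P(E_1)\le np\,\P(\bar T>i)(1-\gamma)^{m-2}\le Cnp\,s_je^{-\gamma m/2}.
\]

For $E_2$, note that $\Lambda_{i,j}$ is unchanged by sign changes of the rows of $W_j$. Almost surely, only one of the $2^n$ choices of signs kills a given nonzero point. Each factor of $\Lambda_{i,j}$ has mean at most $1+\sqrt2+\sqrt{2n}\le n/2$, and $s_i\le2^ms_j$. By Markov's inequality,
\[
\P(E_2)\le p\,\P(\bar T>i)\,\P(\Lambda_{i,j}>e^x)\le2ps_j\,n^me^{-x}\le2ps_je^{-x/2}.\qedhere
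\]
\end{proof}

\begin{lemma}[Splitting stops after time $\bar T$]\label{lem:upper}
For every $\ell\ge0$ we have $q_\ell\le(1+e^{-cn})s_\ell$.
\end{lemma}

\begin{proof}
Fix $1\le j\le\ell$ and let $k=\ell-j$. Given the first $j$ layers, the remaining layers form a network with input set $K_j\subset\R^n$. By Lemma~\ref{lem:split}, the conditional mean of $y_\ell$ is at most
\[
s_k\min\bigl\{1,\ 3\sigma^{-1}\rho_je^{-k/(16n)}\bigr\}.
\]
Separate the cases $\rho_j>e^{k/(32n)}$ and $\rho_j\le e^{k/(32n)}$. Lemma~\ref{lem:radius} and \eqref{eq:bar}, together with $\sigma^{-1}\le C\sqrt n$, give
\[
\E[y_\ell;\ \bar T=j]\le Cnp\,s_\ell\exp\Bigl(-\frac{\gamma k}{128\,n\log n}\Bigr).
\]
Summing over $j$, we obtain
\[
q_\ell\le\P(\bar T>\ell)+n\,\E[y_\ell;\ \bar T\le\ell]\le\bigl(1+e^{-cn}+Cn^4p/\gamma\bigr)s_\ell .
\]
The ratio $p/\gamma$ is exponentially small in $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and its consequences}

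\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds in (i) and (ii) follow from \eqref{eq:formula}. The upper bound in (i) is \eqref{eq:casei}.

For (ii), Lemma~\ref{lem:split} gives
\[
\sum_{\ell\ge0}\frac{q_\ell}{s_\ell}\le n\sum_{\ell\ge0}\min\Bigl\{1,\ \frac{3r\sqrt d}\beta e^{-\ell/(16n)}\Bigr\}\le Cn^2\log\bigl(2+r\sqrt d/\beta\bigr),
\]
and we conclude by \eqref{eq:formula}.

For (iii), insert Lemmas~\ref{lem:lower} and~\ref{lem:upper} in \eqref{eq:formula}:
\[
1+p(L-16n^2)_+\bigl(1-Cn^{-1/2}\bigr)\le\frac{\P(T>L)}{s_L}\le1+\frac{pL}{1-p}\bigl(1+e^{-cn}\bigr).
\]
Both sides equal $(1+pL)(1+O(n^{-1/2}))$, uniformly in $L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
For large $n$ one of the three cases applies, and gives $\P(T>L)=(1+o(1))(1+\theta pL)s_L$ uniformly in $L$. Take $L=\lfloor\tau2^n\rfloor$ for the first limit. For the second, sum over $L\ge0$ and use $\sum_L s_L=1/p$ and $\sum_L pLs_L=(1-p)/p$.
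\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Lemma~\ref{lem:split} gives $0\le q_\ell\le ns_\ell$. Insert this in \eqref{eq:formula}.
\end{proof}

\section{Appendix: Two estimates for a Gaussian layer}

\subsection{Fluctuations due to the norm}

\begin{lemma}\label{lem:noise}
Let $S\ge0$ be a $C_0\sqrt n$-Lipschitz function of a standard Gaussian vector. Let $N$ and $R$ be the first coordinate and the norm of an independent standard Gaussian vector of $\R^n$. Put $Y=\P(|N|<S)$ and $\psi_0=\P(|N|<S\mid R)$. There are $c,n_0>0$, depending only on $C_0$, such that if $n\ge n_0$ and $Y\le1-2^{-n}$, then
\[
\E(Y-\psi_0)_+\ge cn^{-2}Y(1-Y).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard normal density. Since $R^2-N^2$ is independent of $(N,S)$,
\begin{equation}\label{eq:cov}
\E[(Y-\psi_0)R^2]=\E\bigl[(1-N^2)\mathbf 1_{|N|<S}\bigr]=2\E[S\varphi(S)].
\end{equation}
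Write $H=\P(|N|<S\mid S)$. We have $H\le S$ and $1-H\le2\varphi(S)/S$. Using the first bound for $S\le1$ and the second for $S\ge1$ gives $H(1-H)\le CS\varphi(S)$.

The gradient of $H^2$ has norm at most $4C_0\sqrt n\,S\varphi(S)$, and $S\varphi(S)\le1$. The Gaussian Poincar\'e inequality $\operatorname{Var}f\le\E\|\nabla f\|^2$ therefore gives $\operatorname{Var}(H^2)\le Cn\,\E[S\varphi(S)]$. With $Y_2=\E H^2\le Y$,
\[
Y(1-Y)\le Y_2(1-Y_2)+(Y-Y_2)\le\operatorname{Var}(H^2)+3\E[H(1-H)]\le Cn\,\E[S\varphi(S)].
\]
Combining this with \eqref{eq:cov},
\[
\frac cn\,Y(1-Y)\le\E[(Y-\psi_0)R^2]\le9n\,\E(Y-\psi_0)_++Y\,\E[R^2;\,R^2>9n].
\]
Finally, for large $n$,
\[
\E[R^2;R^2>9n]\le e^{-9n/4}\,\E\bigl[R^2e^{R^2/4}\bigr]=2n\,2^{n/2}e^{-9n/4}\le e^{-n}\le(2/e)^n(1-Y).
\]
So the last term in the previous display can be absorbed into its left side.
\end{proof}

\subsection{A layer that is nonpositive on the whole orthant}

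The event in the next lemma occurs whenever $v\le0$, so its probability is at least $2^{-n}$. We need an exponential improvement, because the image must collapse faster than it dies.

We use Gordon's min--max comparison \cite{Gor}, in the form given in \cite{TOH}. Let $G\in\R^{n\times m}$, $\zeta\in\R^n$ and $\xi\in\R^m$ be independent and standard Gaussian. Let $\mathcal X\subset\R^m$ and $\mathcal W\subset\R^n$ be compact, and let $f$ be continuous on $\mathcal X\times\mathcal W$. Then for every real $z$,
\begin{equation}\label{eq:gordon}
\begin{split}
&\P\Bigl(\min_{x\in\mathcal X}\max_{w\in\mathcal W}\bigl\{\ip w{Gx}+f(x,w)\bigr\}<z\Bigr)\\
&\qquad\le2\,\P\Bigl(\min_{x\in\mathcal X}\max_{w\in\mathcal W}\bigl\{\|x\|\ip\zeta w+\|w\|\ip\xi x+f(x,w)\bigr\}\le z\Bigr).
\end{split}
\end{equation}

\begin{lemma}\label{lem:orthant}
Let $v\in\R^n$ and $G\in\R^{n\times(n+1)}$ be independent and standard Gaussian. There is an absolute constant $c>0$ such that, for large $n$,
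\[
\P\bigl(\ip v{(Gx)_+}\le0\text{ for all }x\in\R^{n+1}_+\bigr)\ge e^{cn}2^{-n}.
\]
\end{lemma}

\begin{proof}
Fix a small absolute constant $\eta>0$, and put $\lambda=2\eta^{3/4}\ge\eta$ and $\mu=24\lambda$. Let $\tilde v$ have the law of $v$ conditioned on $\max_iv_i\le\eta$. Its coordinates are i.i.d., with density at most $1$. Let $\tilde G$ be obtained by adding $\mu/\sqrt n$ to every entry of $G$. Let $\mathcal X$ be the set of unit vectors of $\R^{n+1}_+$. We first show that $(\tilde v,\tilde G)$ has the required property with probability tending to one.

\medskip\noindent
\textbf{Step 1 (the negative coordinates).}
Given $\tilde v$, take $\mathcal W=\prod_i[0,(\tilde v_i)_-]$ and $f(x,w)=\mu n^{-1/2}\|w\|_1\ip{\mathbf 1}x$. The first min--max in \eqref{eq:gordon} is then $\min_{x\in\mathcal X}\ip{\tilde v_-}{(\tilde Gx)_+}$.

In the second one, choose $w=\lambda\alpha$ with $\alpha_i=\min\{(\zeta_i)_+,(\tilde v_i)_-/\lambda\}$. Its value is thus at least
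\[
\lambda\Bigl(\ip\zeta\alpha-\bigl\|\bigl(\|\alpha\|\xi+\mu n^{-1/2}\|\alpha\|_1\mathbf 1\bigr)_-\bigr\|\Bigr).
\]
By the law of large numbers, this quantity divided by $\lambda n$ converges in probability to
\begin{equation}\label{eq:limit}
\E[\zeta_1\alpha_1]-\Bigl(\E\bigl[\bigl((\E\alpha_1^2)^{1/2}\xi_1+\mu\,\E\alpha_1\bigr)_-^2\bigr]\Bigr)^{1/2}.
\end{equation}
The density bound gives
\[
\E[\zeta_1\alpha_1]\ge\tfrac12-\E\bigl[(\zeta_1)_+^2\bigl(\eta+\lambda(\zeta_1)_+\bigr)\bigr]\ge\tfrac12-2\lambda .
\]
Also $\E\alpha_1^2\le1/2$. As $\eta\to0$ we have $\E\alpha_1\to(2\pi)^{-1/2}$, so $\E\alpha_1\ge1/3$ for small $\eta$. The function $\E[(s\xi_1+m)_-^2]$ increases with $s\ge0$ and decreases with $m$. Hence the subtracted term in \eqref{eq:limit} is at most
\[
k(\mu):=\bigl(\E[(\xi_1/\sqrt2+\mu/3)_-^2]\bigr)^{1/2}.
\]
Here $k(0)=1/2$ and $k'(0)=-1/(3\sqrt\pi)<-1/6$. For small $\eta$, the limit \eqref{eq:limit} is therefore at least $\mu/6-2\lambda=2\lambda$. By \eqref{eq:gordon}, with probability tending to one,
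\[
\ip{\tilde v_-}{(\tilde Gx)_+}\ge\lambda^2n=4\eta^{3/2}n\qquad\text{for all }x\in\mathcal X .
\]

\medskip\noindent
\textbf{Step 2 (the positive coordinates).}
We have $\E(\tilde v_1)_+^2\le\eta^3/3$. With probability tending to one, $\|\tilde v_+\|\le\eta^{3/2}\sqrt n$ and the operator norm of $\tilde G$ is at most $\frac52\sqrt n+\mu\sqrt{n+1}\le3\sqrt n$. In that case $\ip{\tilde v_+}{(\tilde Gx)_+}\le3\eta^{3/2}n$ on $\mathcal X$. Together with Step~1 and homogeneity, this gives $\ip{\tilde v}{(\tilde Gx)_+}\le0$ on the whole orthant.

\medskip\noindent
\textbf{Step 3 (removing the shift and the conditioning).}
The likelihood ratio of $\tilde G$ with respect to $G$ has second moment $e^{\mu^2(n+1)}$. By the Cauchy--Schwarz inequality, $(\tilde v,G)$ has the required property with probability at least $\frac12e^{-\mu^2(n+1)}$ for large $n$. For small $\eta$ we have $\P(\max_iv_i\le\eta)\ge2^{-n}e^{\eta n/2}$. The probability in the statement is therefore at least
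\[
\tfrac12\,2^{-n}\exp\bigl(\eta n/2-48^2\eta^{3/2}(n+1)\bigr).
\]
It remains to take $\eta$ so small that $48^2\eta^{3/2}<\eta/4$.
\end{proof}

\end{document}
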